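# THE COMPUTATIONAL PRICE OF INPUT SHARING: LIMITS OF POLYNOMIAL-TIME POLICY SELECTION UNLESS NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reusing observed inputs can make the cost of comparing two policies independent of their value gap $\theta$. Anonymous (2026) show this in a binary model, where a simple stopping rule attains the optimal order. How much of the saving can a polynomial-time rule collect in larger models? We consider finite episodic Markov decision processes with unknown input laws and responses, known deterministic rewards, and two given policies. Let $T^*$ be the pointwise optimal expected episode count at fixed confidence. With a known sharing partition, or no sharing assumption, a polynomial-time rule uses $T^*+1/|\theta|$ episodes, up to factors polynomial in the model size and in $\log(1/|\theta|)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent of the additive term cannot be lowered, even with four stages and two actions. If input laws are instead promised to be equal or $\gamma$-separated, the best exponent is two under the same assumption. The hard models for this promise have two stages, two states, $\gamma=9/10$, and some pairs of laws at distance exactly $\gamma$. In both hard families, $T^*$ is bounded by a polynomial in the size, independently of $\theta$. Efficient rules therefore lose a superpolynomial factor. In the first family, the loss is exponential in the number of states under the randomized exponential-time hypothesis.

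## 1 INTRODUCTION

A learner choosing between two policies may stop only when its data exclude every admissible model in which the choice is wrong (Kaufmann et al., 2016). Structural knowledge removes some of these models and can shorten the experiment. To collect this saving, the learner must recognize that the remaining models agree. That step requires computation.

Anonymous (2026) study a structure in which each action generates an observed input, and an unknown response turns the input into a successor state. Their Theorem 5 gives the optimal cost of comparing two policies in a binary two-stage family. Without a sharing assumption, two terms grow as the rewards make the gap $\theta$ small. One is of order $\theta^{-2}$, weighted by response sensitivity, and the other is of order $\theta^{-1}$. Known equality of the input laws removes both terms, and a separation promise caps them at order $\gamma^{-2}$. A simple, suitably initialized rule attains each of these orders.

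Two admission controllers that differ only during a rare overload illustrate what changes in larger models. Arrival laws can be measured during normal operation, but the reaction to arrivals during overload cannot. The operator may wait for overloads. Alternatively, the operator may deduce from the arrival laws that one controller is no worse for any reaction. The cost of this deduction does not depend on how rare overloads are. We show that it can be valid and yet hard to recognize.

Related optimization problems are known to be hard. These include comparing policies over a supplied uncertainty set (Petrik et al., 2016; Engelen et al., 2026) and finding a confusing model in a supplied model space (Boone & Maillard, 2025). Such results do not bound episode counts, because a learner can shrink its uncertainty by sampling. An episode lower bound needs a hard question that survives additional data. Appendix A gives further comparisons.

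First, the two-term rate of the binary model extends to all finite models with a known partition or no sharing assumption. Theorem 3 attains it in polynomial time, up to polynomial size factors and without any coverage assumption. Its inverse-square term is unavoidable whenever it dominates.

Second, **missing responses** make the inverse-first-power term a computational barrier. In Theorem 6, polynomially many input observations settle the decision. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient rule must nevertheless wait for a rare event.

Third, **tight separation** makes the inverse-square term a barrier. In Theorem 7, the promise settles the decision after polynomially many episodes. Under the same assumption, an efficient rule needs the $\Omega(\theta^{-2})$ episodes of direct Monte Carlo comparison.

**Table 1:** Episode counts at constant confidence and gap $\theta>0$. The second column omits polynomial size factors and logarithms. The last assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and holds on infinitely many members of the family.

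| Sharing premise | Efficient upper bound | $T^*$ on a hard family | Efficient lower bound there |
|---|---|---|---|
| Known partition, or none | $T^*+\theta^{-1}$ | $\mathrm{poly}(n)$ | $\Omega(\theta^{-1})$ |
| Equal or separated | $\theta^{-2}$ | $\mathrm{poly}(n)$ | $\Omega(\theta^{-2})$ |

## 2 PROBLEM FORMULATION

### 2.1 OBSERVED INPUTS AND SHARING PREMISES

We use the model of Anonymous (2026), with raw inputs equal to their categories. It has $S$ states, $A$ actions, $Z$ nominal states, $C$ categories, horizon $H\ge2$, and a fixed initial state. All actions are available everywhere. Action $a$ in state $s$ at stage $h$ earns a known deterministic reward $R_h(s,a)\in[0,1]$. For $h<H$, the learner then observes

$$c\sim\mu_{h,a},\qquad s'\sim P_h(\cdot\mid\phi_h(s,a),c).$$

The map $\phi_h$ is known. The *input laws* $\mu$ and the *response* $P$ are unknown and form the *model* $M$. Two deterministic Markov policies $\pi,\rho$ are given. Their gap at the initial state is $\theta=V_1^\pi-V_1^\rho$.

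The admissible *class* consists of the models with $\theta\ne0$ that satisfy one of two premises.

- **Known partition.** At each stage, actions in the same given block have equal input laws. Singleton blocks impose no assumption.
- **Separation.** Any two input laws at a stage are equal or at total-variation (TV) distance at least a given $\gamma$.

The *description* $D$ lists the sets, maps, rational rewards, policies, and premise explicitly. Its bit length is $|D|$.

### 2.2 INFORMATION COST AND EFFICIENT RULES

A rule collects episodes adaptively, stops after $T$ of them, and selects a policy. It is *$\delta$-correct* if, on every model in the class, it stops almost surely and errs with probability at most $\delta$. Throughout, $0<\delta\le1/4$. The *information cost* $T^*_\delta(M)$ is the infimum of $\mathbb E_MT$ over these rules.

An *efficient rule* is a single randomized algorithm whose computation through episode $t$ is polynomial in $t$ and its input length. Its input is $(D,\delta)$, and it must be correct for every description under consideration. Our lower bounds also let it receive the reference model as advice, while requiring correctness on the whole class. They therefore cover reference-tuned rules.

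Call $\alpha\ge0$ an *attainable exponent* for a premise if some efficient $1/10$-correct rule satisfies

$$\mathbb E_MT\le\mathrm{poly}\big(|D|,\log(2+1/|\theta|)\big)\,\big(T^*_{1/10}(M)+|\theta|^{-\alpha}\big)\tag{1}$$

for all descriptions with that premise and all admissible models.

## 3 WARM-UP: WHEN INPUT EVIDENCE SETTLES THE DECISION

An input law can be sampled at any state. A decision that depends only on approximate input laws is therefore cheap, however small the gap.

**Proposition 1 (Input-only certificate).** *Let $M$ be admissible. Suppose that $\theta>0$ for every admissible model whose input probabilities all differ from those of $M$ by less than $\tau\in(0,1]$. Then $T^*_\delta(M)=O(A\tau^{-2}\log(HAC/\delta))$.*

Conversely, a correct rule that stops early has shown that no indistinguishable model reverses its answer.

**Proposition 2 (Early stopping as refutation).** *Suppose each instance $I$ of a decision problem is mapped in polynomial time to a description, an admissible rational model $M_I$ with $\theta>0$, and a budget $N_I$. Suppose each yes-instance has an admissible $M_I'$ with $\theta<0$ such that, for every rule, the first $\lfloor N_I\rfloor$ episodes under $M_I$ and $M_I'$ are within TV distance $1/10$.*

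*If an efficient $1/10$-correct rule with advice $M_I$ has $\mathbb E_{M_I}T\le N_I/4$ on all sufficiently large no-instances, then the problem has a bounded-error algorithm with running time $\mathrm{poly}(|I|,N_I)$.*

*Proof sketch.* For the first proposition, test whether the empirical input laws match those of $M$. For the second, simulate the rule on $M_I$ and check whether it selects $\pi$ within the budget. Appendix B gives both proofs. □

Each lower bound below builds models that satisfy the hypothesis of Proposition 1 on no-instances and admit a hidden alternative on yes-instances.

## 4 ALGORITHM DESIGN

### 4.1 ROWS AND SENSITIVITIES

Fix a known partition. A *row* is one unknown distribution: either the input law of a block at a stage, or a response law $P_h(\cdot\mid z,c)$. Write the model as $p=(p_j)_{j\le J}$. There are $J\le H(A+ZC)$ rows, each with at most $d=\max\{S,C\}$ outcomes.

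Let $\omega_j^\nu(p)$ be the probability that a deterministic Markov policy $\nu$ uses row $j$, and put $\bar\omega_j=\max_\nu\omega_j^\nu(p)$. An episode uses each row at most once, so $\theta$ is affine in each row. Let $g_j(p)$ be its gradient in row $j$, viewed as a function of the outcome. With $0/0=0$, define

$$\mathrm{sd}_j(p)=\sqrt{\mathrm{Var}_{p_j}(g_j(p))},\qquad\sigma^2=\max_j\frac{\mathrm{sd}_j(p)^2}{\bar\omega_j}.$$

### 4.2 EXPLORATION AND STOPPING

Errors are measured in Hellinger distance, $\mathsf h(a,b)^2=\sum_o(\sqrt{a(o)}-\sqrt{b(o)})^2$. For row radii $r_j$, the *exposure* of a policy is

$$U_p(\nu)=\sum_j\omega_j^\nu(p)\,r_j^2.$$

Exposure bounds all higher-order errors together. The algorithm reduces it with inverse-count bonuses, as in the reward-free method of Ménard et al. (2021).

**Algorithm 1: Sensitivity-certified selection**

For phases of length $N=2,4,8,\dots$:

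1. Reset all counts and set $\beta=(d+2)\lceil\log_2(N+1)\rceil+\lceil\log_2(J/\delta)\rceil$.
2. Maintain row counts $n_j$, empirical laws $\hat p_j$, and radii $r_j^2=\min\{2,\beta/n_j\}$. An unvisited row has a uniform estimate and $r_j^2=2$.
3. In each of $N$ episodes, execute a policy maximizing the current $U_{\hat p}(\nu)$.
4. Put $B=2J\max_jr_j\,\mathrm{sd}_j(\hat p)+5H^2[U_{\hat p}(\pi)+U_{\hat p}(\rho)]$. If $|\theta(\hat p)|>B$, select by the sign of $\theta(\hat p)$ and stop.

Step 3 is backward induction with additive bonuses. The gradients in Step 4 come from forward and backward passes. Its comparison can be made exactly by squaring rationals. The rule is therefore efficient.

## 5 THEORETICAL GUARANTEES AND PROOF MECHANISMS

### 5.1 WHAT POLYNOMIAL TIME ATTAINS

**Theorem 3 (A general two-term bound).** *For any known partition, Algorithm 1 is $\delta$-correct. At every admissible model,*

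$$\mathbb E_MT=O(\Lambda\log^2\Lambda),\qquad\Lambda=dH^8J^5\Big(\frac{\sigma^2}{\theta^2}+\frac1{|\theta|}\Big)\log\frac1\delta.\tag{2}$$

*Moreover,*

$$\frac{\sigma^2}{\theta^2}\log\frac1\delta\le16\,T^*_\delta(M)+\frac{8H}{|\theta|}\log\frac1\delta.\tag{3}$$

In the notation of Anonymous (2026), their reference has $\theta=\varepsilon\Delta$. With singleton blocks it has $\sigma^2\asymp\kappa^2+\varepsilon^2$. The bracket in (2) is then of order $\Delta^{-2}+\kappa^2/(\varepsilon\Delta)^2+1/(\varepsilon\Delta)$, which is their rate without separation. Two lemmas support the extension.

**Lemma 4 (Contrast certificate).** *If $\mathsf h(p_j,p_j')\le r_j$ for all rows, then*

$$|\theta(p')-\theta(p)|\le2\sum_jr_j\,\mathrm{sd}_j(p)+5H^2[U_p(\pi)+U_p(\rho)].\tag{4}$$

*If also $r_j^2\le2$ for all rows, then $U_{p'}(\nu)\le8H^2U_p(\nu)$ for every $\nu$.*

**Lemma 5 (Exposure after one phase).** *Let $\mathcal E_N$ be the event that $\mathsf h(\hat p_j,p_j)\le r_j$ for all rows throughout phase $N$. Its probability is at least $1-\delta/N$. With probability at least $3/4$, it holds and the final radii satisfy*

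$$\bar U:=\max_\nu U_p(\nu)\le512H^4J[2+\beta(1+\log N)]/N.\tag{5}$$

*Proof sketch of Theorem 3.* Lemma 4 validates the stopping test and bounds its width in terms of $\sigma\sqrt{\bar U}$ and $\bar U$. Lemma 5 makes both small. For (3), tilt the most sensitive row until the gap changes sign. Appendix C proves the theorem and both lemmas. □

### 5.2 MISSING RESPONSES AND THE INVERSE-FIRST-POWER BARRIER

A hypergraph is *2-colorable* if its vertices can be given two colors with no monochromatic edge. Deciding this is NP-complete for edges of size two or three (Lovász, 1973). We delete isolated vertices and, if necessary, repeat an edge to make the edge count even. Below, ETH denotes the randomized exponential-time hypothesis.

**Theorem 6 (Missing responses).** *From such a hypergraph $G$ with $n$ edges and a rational $q\in(0,1)$, one can compute in polynomial time a description and a model $M_{G,q}$ with*

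$$H=4,\qquad A=2,\qquad S,Z,C=O(n),\qquad q/24\le\theta\le q.$$

*The two actions have equal input laws except at stage two. The following statements hold under each of three premises: singleton blocks, the true partition, or separation with $\gamma=1/4$.*

1. *If $G$ is not 2-colorable, then $T^*_\delta(M_{G,q})=O(n^8\log(n/\delta))$, uniformly in $q$.*
2. *Fix an efficient $1/10$-correct rule and an integer $k\ge1$, and put $q=n^{-k}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for infinitely many $n$ some non-2-colorable $G$ has $\mathbb E_{M_{G,q}}T\ge1/(960\,\theta)$.*
3. *Under ETH, with $q=2^{-n}$, the bound in part 2 becomes $2^{cn}$ for some $c>0$ depending on the rule.*

Parts 2 and 3 persist when the input laws are revealed exactly. If input laws could depend on the state, every correct rule would need $\Omega(1/\theta)$ episodes on this family (Appendix D.4). On its hard instances, an efficient rule thus remains subject to the lower bound that input reuse removes.

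*Proof sketch.* The policies differ only after an event of probability $q$. Until that event occurs, the responses behind it are unconstrained. Known rewards make a decision-reversing response choose two vertices of each edge and then color them differently. Such a response exists exactly when $G$ is 2-colorable. Appendix D gives the complete proof. □

### 5.3 TIGHT SEPARATION AND THE INVERSE-SQUARE BARRIER

The next construction keeps the horizon, state count, and nominal-state count of the binary model. It enlarges the action and input alphabets.

**Theorem 7 (Tight separation).** *From a 3-CNF formula $F$ with $n$ clauses and a rational $0<\varepsilon\le1/80$, one can compute in polynomial time a description with separation $\gamma=9/10$ and an admissible model $M_{F,\varepsilon}$ with*

$$H=S=2,\qquad Z=1,\qquad A,C=O(n^2),\qquad\theta=\varepsilon.$$

1. *If $F$ is unsatisfiable, then $T^*_\delta(M_{F,\varepsilon})=O(n^6\log(n/\delta))$, uniformly in $\varepsilon$.*
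2. *Fix an efficient $1/10$-correct rule and an integer $k\ge1$, and put $\varepsilon=n^{-k}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for infinitely many $n$ some unsatisfiable $F$ has $\mathbb E_{M_{F,\varepsilon}}T\ge1/(48000\,\theta^2)$.*
3. *Under ETH, with $\varepsilon=2^{-n}$, the bound in part 2 becomes $2^{cn}$ for some $c>0$ depending on the rule.*

Parts 2 and 3 persist when the response is revealed exactly. Here the information cost depends on actions that neither policy plays.

*Proof sketch.* The promise makes distinct input laws the centers of a packing. In our configuration, reversing the decision requires one law to move, and this forces its neighbors to move. A small consistent motion exists exactly when $F$ is satisfiable. It shifts mass between categories of constant probability, so detecting it costs order $\varepsilon^{-2}$. Appendix E gives the complete proof. □

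### 5.4 THE ATTAINABLE EXPONENTS

**Corollary 8.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the least attainable exponent is one for known partitions, one without a sharing assumption, and two under separation. The lower bounds remain true if $T^*$ in (1) is replaced by any fixed polynomial in $T^*$.*

*Proof.* Appendix C.1 shows that $\sigma\le H$, so $\log\Lambda$ is absorbed by the prefactor in (1). Equations (2)–(3) give exponent one. Under separation, Algorithm 1 with singleton blocks is still correct, and (2) gives exponent two.

Conversely, evaluate a claimed guarantee on the no-instances of Theorem 6 or 7 with parameter $n^{-k}$. For large $n$, its right side is at most $n^{b+k\alpha}$, where $b$ does not depend on $k$. For large $k$, this contradicts Theorem 6 if $\alpha<1$ and Theorem 7 if $\alpha<2$. □

## 6 CONCLUSION

The two gap exponents of the binary model reappear in general models as computational thresholds, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With a known partition, polynomial time attains the information cost up to polynomial size factors, logarithms, and an additive $1/|\theta|$. Under a separation promise, the additive term rises to $\theta^{-2}$.

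The lower bounds are worst-case statements about stopping, and they do not obstruct low regret. The size factors in Theorem 3 are not optimized. We leave open the best exponent when all actions share one law at every stage, and the best exponent for a small fixed $\gamma$.

## A BACKGROUND AND EXTENDED RELATED WORK

### A.1 Instance-dependent policy selection

The observation model, the sharing premises, and the distinction between first-order and second-order costs come from Anonymous (2026). Narang et al. (2024) estimate policy differences in ordinary tabular MDPs, with an additive term of gap exponent $5/3$. They also use rarely reached states to obtain an inverse-first-power information lower bound. Theorem 3 lowers the additive exponent to one, but it treats only two policies with known rewards and loses polynomial size factors. In Theorem 6, the rare state obstructs only efficient rules.

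Ariu et al. (2025) study tractable instance-optimal testing of one policy with a generative model. Al-Marjani et al. (2023) ask about efficient instance optimality in tabular PAC RL. Our results concern a different task and model.

### A.2 Computational barriers and proof tools

Petrik et al. (2016, Theorem 6) show that minimizing a policy's advantage over an uncertainty set is NP-hard. Engelen et al. (2026) show that robust policy comparison is coNP-hard even for acyclic rectangular models. These are the closest predecessors of Theorem 6. Their reductions may choose the uncertainty set. In ours, it results from the learner's own sampling, and an unobserved row may lead to any state. Kane et al. (2022) obtain a superpolynomial computational gap with linear function approximation, whereas our models are explicit tables.

Turning a sample-efficient learner into a refutation algorithm follows the pattern of Daniely et al. (2013). Appendix C uses standard Hellinger arguments of the kind found in Foster et al. (2021). The quadratic reward in Appendix D adapts the scoring rule of Brier (1950).

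## B PROOFS OF THE WARM-UP PROPOSITIONS

*Proof of Proposition 1.* In round $k\ge1$, execute each constant-action policy for

$$n_k=\lceil2\tau^{-2}\log(2^{k+2}HAC/\delta)\rceil$$

fresh episodes. Select $\pi$ if all empirical input probabilities differ from those of $M$ by less than $\tau/2$. By Hoeffding's inequality, some estimate errs by at least $\tau/2$ with probability at most $\delta2^{-k-1}$. An admissible model with $\theta<0$ differs from $M$ by at least $\tau$ in some input probability. These tests therefore err with total probability at most $\delta/2$.

To ensure termination, follow each unsuccessful round with one episode of each target policy. Stop with the sign of the mean return difference if its magnitude exceeds $H\sqrt{2\log(8k^2/\delta)/k}$. Hoeffding's inequality bounds the added error by $\sum_k\delta/(4k^2)<\delta/2$. Since $\theta\ne0$, the strong law gives almost-sure termination.

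Under $M$, each round fails to stop with probability at most $1/4$. The expected cost is at most $\sum_k4^{1-k}(An_k+2)$, which has the stated order. □

*Proof of Proposition 2.* Simulate the rule on $M_I$ for at most $\lfloor N_I\rfloor$ episodes. Let $Q$ be the event that it stops and selects $\pi$. On a large no-instance, Markov's inequality and correctness give $\mathbb P_{M_I}(Q)\ge3/4-1/10$.

On a yes-instance, the rule with the same advice must be correct under $M_I'$. Hence $\mathbb P_{M_I}(Q)\le\mathbb P_{M'_I}(Q)+1/10\le1/5$. The simulation can be carried out with total sampling error $1/100$ in time $\mathrm{poly}(|I|,N_I)$. A constant number of repetitions separates the two cases. □

## C PROOF OF THEOREM 3

### C.1 The contrast certificate

*Proof of Lemma 4.* **Step 1. Hellinger inequalities.** For probability vectors $a,b$, write $b-a=2\sqrt a(\sqrt b-\sqrt a)+(\sqrt b-\sqrt a)^2$. Cauchy–Schwarz gives

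$$|\mathbb E_bf-\mathbb E_af|\le2\mathsf h(a,b)\sqrt{\mathbb E_af^2}+\mathsf h(a,b)^2\|f\|_\infty.\tag{6}$$

We also use the standard inequalities $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}\le\chi^2$.

Fix $\nu$ and abbreviate $U=U_p(\nu)$. An episode makes $L=2(H-1)$ draws. Let $X_l$ be the position before draw $l$. It is $(h,s,a)$ for an input draw and $(h,z,c)$ for a response draw. The final position is $X_{L+1}=(H,s,a)$. Write $j(X)$ for the row used at $X$, and $Xo$ for the position after outcome $o$.

Let $\mathbb P_X,\mathbb P'_X$ be the laws of the remaining draws from $X$ under $p,p'$. Interpolate by using $p$ for an initial segment of draws and $p'$ afterward. Two adjacent laws that differ at draw $l$ have squared Hellinger distance at most $\mathbb E_p[r_{j(X_l)}^2\mid X]$. The triangle inequality and Cauchy–Schwarz give

$$\mathsf h(\mathbb P_X,\mathbb P'_X)^2\le L\,\mathbb E_p\Big[\sum_{l\text{ remaining}}r_{j(X_l)}^2\,\Big|\,X\Big].\tag{7}$$

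**Step 2. Exposure transfer.** If all $r_j^2\le2$, apply (6) to whole episodes with $f=\sum_lr_{j(X_l)}^2\in[0,2L]$. By (7),

$$U_{p'}(\nu)\le U+2\sqrt{LU}\sqrt{2LU}+2L^2U=(1+\sqrt2L)^2U\le8H^2U.$$

**Step 3. The linear term.** Let $V_p(X)\in[0,H]$ be the expected remaining reward under $\nu$. Subtracting the Bellman equations and unrolling gives

$$V_{p'}(X_1)-V_p(X_1)=\mathbb E_p\sum_{l=1}^L\sum_o(p'-p)_{j(X_l)}(o)\,V_{p'}(X_lo).\tag{8}$$

Replacing $V_{p'}$ by $V_p$ on the right yields $\sum_j\langle p_j'-p_j,g_j^\nu\rangle$, where

$$g_j^\nu(o)=\sum_{X:\,j(X)=j}\mathbb P_p^\nu(\text{visit }X)\,V_p(Xo)\in[0,H\omega_j^\nu].$$

The replacement is exact when only one row changes. Thus $g_j=g_j^\pi-g_j^\rho$, and its span, the maximum minus the minimum, satisfies

$$\mathrm{span}(g_j)\le H(\omega_j^\pi+\omega_j^\rho)\le2H\bar\omega_j.\tag{9}$$

In particular, $\sigma\le H$. Applying (6) to each centered $g_j$ bounds the linear part of $\theta(p')-\theta(p)$ in absolute value by

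$$2\sum_jr_j\,\mathrm{sd}_j(p)+H[U_p(\pi)+U_p(\rho)].$$

**Step 4. The remainder.** Put $f=V_{p'}-V_p$. Then $|f|\le H$ and $|f(X)|\le H\mathsf h(\mathbb P_X,\mathbb P'_X)$. Equation (7) gives $\mathbb E_pf(X_{l+1})^2\le H^2LU$. By (6) and Cauchy–Schwarz, the remainder in (8) has magnitude at most

$$2\sqrt U\Big(\sum_l\mathbb E_pf(X_{l+1})^2\Big)^{1/2}+HU\le(2HL+H)U\le4H^2U.$$

Adding the remainders for $\pi$ and $\rho$ proves (4). □

### C.2 Confidence and exposure

*Proof of Lemma 5.* Generate an independent stream of outcomes for each row in advance. For the empirical law of its first $n$ outcomes, the method of types gives

$$\mathbb P\{\mathrm{KL}(\hat p_j\|p_j)>\beta/n\}\le(n+1)^de^{-\beta}$$

(Cover & Thomas, 2006, Theorem 11.2.1). A union bound over rows and $n\le N$ gives $\mathbb P(\mathcal E_N^c)\le\delta/N$.

Let $\nu_t$ be the policy in episode $t$, and let $U^t$ denote exposure with the radii held before that episode. Radii never increase within a phase. On $\mathcal E_N$, two applications of Lemma 4 therefore give

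$$\bar U\le\max_\nu U_p^t(\nu)\le8H^2U_{\hat p}^t(\nu_t)\le64H^4U_p^t(\nu_t).$$

On every history, the squared radii at successive uses of one row sum to at most $2+\beta(1+\log N)$. Hence

$$\mathbb E\sum_tU_p^t(\nu_t)\le J[2+\beta(1+\log N)].$$

By Markov's inequality, the sum is at most eight times this bound with probability at least $7/8$. Since $\delta/N\le1/8$, averaging over $t$ proves (5). □

### C.3 Correctness and expected cost

On $\mathcal E_N$, Lemma 4 centered at $\hat p$ gives $|\theta(\hat p)-\theta|\le B$. The total error probability is at most $\sum_N\delta/N=\delta$.

To bound $B$, continue on $\mathcal E_N$. We have $r_j\,\mathrm{sd}_j(p)\le\sigma\sqrt{\bar\omega_jr_j^2}\le\sigma\sqrt{\bar U}$. By (4), every $p'$ with $\mathsf h(p_j,p'_j)\le2r_j$ for all $j$ satisfies

$$|\theta(p')-\theta|\le e:=4J\sigma\sqrt{\bar U}+40H^2\bar U.\tag{10}$$

Fix a row, and write $\hat g=g_j(\hat p)$ and $\hat s=\mathrm{sd}_j(\hat p)$. If $\hat s\le r_j\,\mathrm{span}(\hat g)$, then (9) and exposure transfer give $r_j\hat s\le16H^3\bar U$.

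Otherwise, replace $\hat p_j$ by

$$\hat p_j\cdot\big[1+(r_j/\hat s)(\hat g-\mathbb E_{\hat p_j}\hat g)\big].$$

This is a probability law with $\chi^2$ divergence $r_j^2$ from $\hat p_j$. It changes the gap by exactly $r_j\hat s$. Both $\hat p$ and the modified model satisfy (10), so $r_j\hat s\le2e$.

Combining the cases gives $B+e=O(J^2\sigma\sqrt{\bar U}+JH^4\bar U)$. The phase stops whenever $B+e<|\theta|$. Since $\beta=O(d\log(JN)\log(1/\delta))$, equation (5) ensures this once $N/\log^2(JN)$ exceeds a constant multiple of $\Lambda$. As $\Lambda\ge2J$, this holds for all $N\ge N_0$, for some power of two $N_0=O(\Lambda\log^2\Lambda)$.

Phases use fresh data, so each such phase stops with conditional probability at least $3/4$. Therefore

$$\mathbb E T\le2N_0+\sum_{i\ge1}2^iN_04^{-i}=3N_0.$$

This proves (2) and almost-sure termination.

### C.4 The information lower bound

By symmetry, assume $\theta>0$. If $\sigma^2<8H\theta$, then (3) is immediate. Otherwise, let $j$ attain $\sigma^2$ and set

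$$y=\frac{2\theta}{\mathrm{sd}_j^2}(g_j-\mathbb E_{p_j}g_j),\qquad p_j'=p_j(1-y).$$

Equation (9) gives $|y|\le4H\theta/\sigma^2\le1/2$. Changing only this row produces an admissible model with gap $-\theta$. Since $-\log(1-y)\le y+y^2$ on this range, $\mathrm{KL}(p_j\|p_j')\le4\theta^2/\mathrm{sd}_j^2$.

Let $N_j$ count uses of row $j$ before stopping. For any $\delta$-correct rule, the stopped change-of-measure inequality gives

$$\mathbb E_M[N_j]\,\mathrm{KL}(p_j\|p_j')\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta.$$

See Kaufmann et al. (2016, Lemma 1), or Anonymous (2026, Lemma 41) for this feedback model. Deterministic Markov policies maximize visit probabilities, so $\mathbb E_MN_j\le\bar\omega_j\mathbb E_MT$. Thus $\mathbb E_MT\ge\sigma^2\log(1/\delta)/(16\theta^2)$, which proves (3). □

## D PROOF OF THEOREM 6

### D.1 Construction

Let the edges be $e_1,\dots,e_n$. Let $x_1,\dots,x_n$ enumerate $\{\pm1/n,\pm2/n,\dots,\pm1/2\}$, so that $\sum_ix_i=0$. Put

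$$\eta=\frac1{4n^2},\qquad\xi=\frac\eta{8n},\qquad b_0=\frac1{2n}\sum_ix_i^2+\eta-\xi.$$

Since $n^{-1}\sum_ix_i^2=(n+1)(n+2)/(12n^2)$, we have $1/24\le b_0\le1$.

**States and policies.** The states are the initial state $\circ$ and the triples $(i,u,v)$ with distinct $u,v\in e_i$. For $s=(i,u,v)$, write $x(s)=x_i$, $u(s)=u$, and $v(s)=v$. Set $x(\circ)=0$ and $u(\circ)=v(\circ)=\circ$. Policy $\pi$ always plays action 0. Policy $\rho$ plays 0 at $\circ$ and 1 elsewhere.

**Nominal states.** These are $\circ$, a symbol $\star$, and the vertices. At stages one and two, $\phi$ maps $\circ$ to $\circ$ and every triple to $\star$. At stage three, $\phi_3(s,0)=u(s)$ and $\phi_3(s,1)=v(s)$.

**Rewards.** Set $R_1=0$ and

$$R_2(s,a)=b_0\mathbf 1\{s\ne\circ,\ a=0\},\qquad R_3(s,a)=\frac12+\frac{x(s)}2+(-1)^a\frac{x(s)^2}4,\qquad R_4(s,a)=\eta\mathbf 1\{s\ne\circ\}.$$

All rewards and all stage-three values lie in $[0,1]$.

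**Reference model.** The categories are $1,\dots,n$. Inputs are uniform at stages one and three, while

$$\mu_{2,0}(i)=(1-x_i)/n,\qquad\mu_{2,1}(i)=(1+x_i)/n.$$

These two laws have TV distance $(n+2)/(4n)>1/4$, so all three premises hold. Each stage-one response leads to a fixed triple with probability $q$ and to $\circ$ otherwise. Every later response leads to $\circ$. Thus $\theta=b_0q$.

### D.2 The gap under an arbitrary response

In any model, the difference $\Gamma=V_2^\pi(s)-V_2^\rho(s)$ is the same at all triples. At stage three, the difference is zero at $\circ$. At a triple, it is at least $x(s)^2/2-\eta>0$. The policies agree until they leave $\circ$, so

$$\theta\ge\mathbb P(s_2\ne\circ)\,\Gamma.\tag{11}$$

Equality holds if the stage-two response at $\circ$ always returns $\circ$.

Now keep the reference input laws and allow any response. Define

$$w_z=\frac1n\sum_c[1-P_3(\circ\mid z,c)]\in[0,1].$$

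Both actions have the same input law at stage three. Hence $V_3^\pi(s)=R_3(s,0)+\eta w_{u(s)}$ and $V_3^\rho(s)=R_3(s,1)+\eta w_{v(s)}$. Direct expansion gives

$$(1-x_i)V_3^\pi(s)-(1+x_i)V_3^\rho(s)=-x_i-\frac{x_i^2}2-\eta(1+x_i)+\ell_i(s),$$

where

$$\ell_i(s)=\frac{(x(s)-x_i)^2}2+\eta\big[(1-x_i)w_{u(s)}+(1+x_i)(1-w_{v(s)})\big]\ge0.$$

Average over the response and the categories, and add $b_0$. This yields

$$\Gamma=-\xi+\frac1n\sum_{i=1}^n\sum_sP_2(s\mid\star,i)\,\ell_i(s).\tag{12}$$

### D.3 The two cases

**Case 1. $G$ is not 2-colorable.** Color vertex $u$ by $\mathbf 1\{w_u>1/2\}$, and choose a monochromatic edge $e_i$. If $x(s)\ne x_i$, then $\ell_i(s)\ge1/(2n^2)=2\eta$. Otherwise $s=(i,u,v)$, and either $w_u>1/2$ or $w_v\le1/2$. In that case $\ell_i(s)\ge\eta/4$. Equation (12) therefore gives $\Gamma\ge\eta/(4n)-\xi=\xi$ for every response.

Now change each input probability by less than $\tau=\xi/(4n)$. Each input law moves by at most $n\tau/2$ in TV. Each of the two values defining $\Gamma$ uses two input draws with continuation values in $[0,1]$. Thus $\Gamma$ changes by at most $2n\tau=\xi/2$.

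By (11), every such model has $\theta\ge0$, and admissibility excludes zero. Proposition 1 with $\tau=1/(128n^4)$ proves part 1.

**Case 2. $G$ has a proper coloring $\chi$ with values in $\{0,1\}$.** Modify two sets of reference rows. At stage two, send $(\star,i)$ to a triple $(i,u,v)$ with $\chi(u)=0$ and $\chi(v)=1$. At stage three, send vertex $u$ to a triple if $\chi(u)=1$ and to $\circ$ otherwise.

Then $w_u=\chi(u)$, so every loss appearing in (12) with positive probability vanishes. Hence $\theta=-q\xi<0$. The input laws are unchanged, so this model is admissible.

Under any rule, an episode uses a modified row only if $s_2\ne\circ$. This has probability $q$. The first $N$ episodes in the two models can therefore be coupled to agree except with probability $Nq$.

### D.4 Completion

Apply Proposition 2 with $N=1/(10q)$. For $q=n^{-k}$, this budget is polynomial. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, arbitrarily large non-2-colorable hypergraphs satisfy

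$$\mathbb ET>\frac1{40q}=\frac{b_0}{40\theta}\ge\frac1{960\theta}.$$

For part 3, ETH and sparsification give $c_0>0$ such that no bounded-error algorithm decides 3-SAT with $n$ clauses in time $O(2^{c_0n})$ (Impagliazzo et al., 2001). The standard reduction to 2-colorability through not-all-equal satisfiability has linear size. The same conclusion thus holds for $n$ edges, with another constant.

Take $q=2^{-n}$ and $N=2^{\lceil cn\rceil+2}$ for a small rational $c>0$. For large $n$, $N\le1/(10q)$. If part 3 failed, Proposition 2 would give running time $\mathrm{poly}(n)2^{O(cn)}$. This is a contradiction for small enough $c$. □

Finally, suppose input laws could depend on the state. For any $G$, send $(\star,i)$ to any triple $(i,u,v)$. At stage three, let the two actions emit different fixed categories at triples. Let the response at each vertex send action 0's category to $\circ$ and action 1's category to a triple. The calculation leading to (12) again gives $\Gamma=-\xi$. All changes lie behind the rare event, so the coupling argument gives $\mathbb ET=\Omega(1/q)$ for every $1/10$-correct rule.

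## E PROOF OF THEOREM 7

We describe the first-stage input laws by their *masses* $m_a=20\mu_a$. The *overlap* of two actions is

$$\sum_c\min\{m_a(c),m_b(c)\}=20[1-\mathrm{TV}(\mu_a,\mu_b)].$$

The promise with $\gamma=9/10$ says that distinct laws have overlap at most 2.

### E.1 Construction

**A tree encoding the formula.** Each node has one *inlet* and up to three *outlets*. Every node other than the root hangs from an outlet of its parent.

- The root has one outlet, from which one node per clause hangs.
- A clause node has one outlet per literal occurrence.
- For each ordered pair $(o,o')$ of occurrences of opposite literals, a leaf $(o,o')$ hangs from outlet $o$. Leaves have no outlets. The leaves $(o,o')$ and $(o',o)$ are *partners*.

Whenever more than two nodes hang from an outlet, move two of them to the single outlet of a new *relay* node. Hang the relay from the original outlet, and repeat. The resulting tree has $O(n^2)$ nodes, with at most two hanging from each outlet. Partners hang from different outlets.

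**Node actions.** Every inlet and outlet is a category. Each pair of partners also has one *conflict* category. Each node is an action with the following masses:

- mass 1 on its own inlet and on each of its own outlets;
- mass 2 on the outlet from which it hangs, on each child's inlet, and on its conflict category, where these exist;
- mass 1 on each of enough private *padding* categories to bring the total to 20.

The first two items total at most $4+2+12=18$. Each node thus has at least two padding categories. The *exits* of a node are its own outlets or, for a leaf, its conflict category.

**Auxiliary actions.** For each inlet and outlet, add an *anchor* with all its mass on that category.

For each node and each pair of its padding categories, add a *guard* and a fresh *home* category. Let $C$ be the final number of categories. The guard has mass $3/2$ on each of its two padding categories. It has mass $1/(2C)$ on every category outside the node's support, except its home, which receives the remaining mass. Both $A$ and $C$ are $O(n^2)$.

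**Admissibility.** All nonzero overlaps are listed below.

| Pair | Overlap |
|---|---|
| Parent and child | $1+1$, on the connecting outlet and the child's inlet |
| Nodes hanging from the same outlet | $2$, on that outlet |
| Partners | $2$, on their conflict category |
| Anchor and node | at most $2$ |
| Guard and its own node | $1+1$, on the two padding categories |
| Two guards of the same node | at most $3/2+1/2$ |
| Guard and any other action | at most $1/2$ |

For the last two lines, two guards of one node share at most one of that node's padding categories. Every other category contributes at most $1/(2C)$. All laws are therefore distinct and satisfy the promise.

**Decision task.** Take two stages, states $\{0,1\}$, and one nominal state. The terminal reward equals the state. Let $c_\star$ be the root's inlet. Policy $\pi$ first plays the anchor of $c_\star$, which earns $19/20+\varepsilon$. Policy $\rho$ first plays the root. All other first-stage rewards are zero.

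The reference response sends category $c$ to state $\mathbf 1\{c\ne c_\star\}$. Hence $V_1^\pi=19/20+\varepsilon$ and $V_1^\rho=19/20$.

### E.2 Unsatisfiable formulas

Consider an admissible model with masses $m_a+y_a$, where $|y_a(c)|<1/(4C)$ for all actions and categories. Its laws remain distinct, so all overlaps are at most 2. Every strict comparison of reference masses used below has margin at least $1/(2C)$ and is preserved.

**Step 1. Conservation at a node.** Fix a node $a$. Its overlaps with anchors force $y_a(c)\le0$ on its children's inlets and on the outlet from which it hangs.

Let $\lambda\ge0$ be its total mass outside its reference support. Each of its guards has more mass than $a$ on all these outside categories, and on the guard's padding pair $c,c'$. Therefore

$$y_a(c)+y_a(c')+\lambda\le0.$$

Suppose $a$ has $k\ge2$ padding categories. Summing over pairs and dividing by $k-1$ gives $\sum_{c\text{ padding}}y_a(c)+k\lambda/2\le0$. The combined change on padding and outside categories is thus nonpositive. Since $\sum_cy_a(c)=0$,

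$$y_a(\text{inlet of }a)+\sum_{c\text{ exit of }a}y_a(c)\ge0.\tag{13}$$

**Step 2. Propagation.** If $b$ hangs from outlet $o$ of $a$, their overlap gives

$$y_a(o)+y_b(\text{inlet of }b)\le0.\tag{14}$$

Also, partners cannot both increase their mass on their conflict category.

Suppose the root decreases its mass on $c_\star$. By (13), it increases its outlet mass. Alternating (14) and (13) along relays shows that every clause node decreases its inlet mass. Each clause node then increases its mass on some outlet. Select the corresponding literal occurrence.

The same propagation shows that every leaf below a selected occurrence increases its conflict mass. Two selected occurrences cannot be opposite, since they would give two such partners. Setting the selected literals to true satisfies $F$.

**Step 3. The gap.** If $F$ is unsatisfiable, the root's probability of $c_\star$ is therefore at least $1/20$. So is that of the anchor played by $\pi$. Their TV distance is at most $19/20$. For every response,

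$$\theta\ge19/20+\varepsilon-19/20=\varepsilon.$$

Proposition 1 with $\tau=1/(80C)$ gives $T_\delta^*=O(AC^2\log(AC/\delta))$. This proves part 1.

### E.3 Satisfiable formulas

Fix a satisfying assignment and select one true occurrence in each clause. Put $t=40\varepsilon\le1/2$. Define *active* nodes from the root downward. The root is active. Each active node moves mass $t$ from its inlet to an exit. A clause node uses its selected outlet, and any other node uses its only exit. Every node hanging from a used outlet is active.

We check the promise against the table. Each affected parent–child overlap becomes $(1+t)+(1-t)=2$. Overlaps between nodes hanging from one outlet do not change. At most one of two partners is active, so their overlap remains 2. Node masses on inlets and outlets remain at most 2, which handles anchors. Supports and padding masses do not change, so the guard bounds still hold.

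Keep the reference response. Policy $\rho$ gains $t/20=2\varepsilon$, so the new model is admissible with gap $-\varepsilon$. For each action,

$$\mathrm{KL}(\mu_a\|\mu_a')\le\sum_{c:\,\mu'_a(c)>0}\frac{(\mu_a(c)-\mu_a'(c))^2}{\mu_a'(c)}\le\frac{t^2}{20}\Big(\frac1{1-t}+1\Big)\le240\varepsilon^2.$$

An episode contains one input draw. By the KL chain rule and Pinsker's inequality, the first $N$ episodes under any rule are within TV distance $\sqrt{120N\varepsilon^2}$.

### E.4 Completion

Proposition 2 applies with $N=1/(12000\varepsilon^2)$. For $\varepsilon=n^{-k}$, this budget is polynomial. NP-completeness of 3-SAT then gives part 2, with $N/4=1/(48000\theta^2)$.

For $\varepsilon=2^{-n}$, take $N=2^{\lceil cn\rceil+2}$ with a sufficiently small rational $c>0$. The ETH argument of Appendix D.4, applied directly to $F$, gives part 3. □
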